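# Feasible steady turns that no controller can track: the actuator reserve of a linearly damped USV

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference trajectory can respect the limits of every actuator and still be out of reach. This work measures that gap for steady turns of a fully actuated uncrewed surface vessel (USV) that has linear damping, has sway mass larger than surge mass, and starts from rest without disturbances. For any prescribed magnitude limits, we construct a hull with symmetric positive definite damping and a turn that uses an arbitrarily small fraction of those limits but cannot be tracked by any controller. We then study the *reserve* of a hull: the least safety factor on the steady forces that guarantees tracking for all magnitude and rate limits. For a diagonal mass matrix, we determine the reserve exactly from the roots of one cubic. In that case, it equals one for all symmetric positive definite damping matrices if and only if the sway-to-surge mass ratio lies in $[7/2-\sqrt6,\ 11+4\sqrt6]$. For a non-diagonal mass matrix, the reserve is infinite under an explicit condition, which the linear part of the CyberShip II model satisfies.

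## 1. Introduction

Surface vessels are driven by thrusters whose output is limited in magnitude and rate, often unequally across axes and directions. A natural way to size them is to compute the forces needed along the intended trajectory and apply a safety factor. This ensures that the vessel can stay on the trajectory. Whether it can get there is a separate question.

Verma, Kumar and Arya [1] combine backstepping with smooth saturation models for asymmetric magnitude limits and for magnitude and rate limits. They state global exponential error estimates for smooth bounded references and allow unequal actuators. Their results impose no relation between the reference and the limits. The obvious way to complete them is to require the reference to be feasible with some margin.

Other global results place conditions on the reference or the limits. The authors in [2] treat manipulators with bounded inputs under restrictions on the desired motion. The authors in [3] treat underactuated ships with diagonal inertia and damping under a condition on the saturation levels. On the negative side, the authors in [4] give a trajectory that a vehicle with a pivoted actuator cannot follow exactly, because the actuator cannot generate it. The references in this work can be generated, and by a constant input.

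The closest physical precedents are the bifurcations of steady ship motions studied in [5] and the Sommerfeld effect [6], in which a rotor with limited drive stalls at a resonance. Our hidden turns with diagonal mass matrix lie beyond a similar hump in the steady force curve. To our knowledge, the safety factor needed against this obstruction has not been determined before.

We consider steady turns of linearly damped hulls with $m_{22}>m_{11}$, started from rest, and obtain three results. First, no safety factor works for all hulls, even without rate limits and with the magnitude limits fixed in advance (Theorem 1). Hence no controller can recover the global estimates of [1] under a hull-independent margin assumption.

Second, for each hull with diagonal mass matrix, we find the exact factor required in the worst case over all limits (Theorem 2). Although the limits form an arbitrary asymmetric box, the answer is set by two single-actuator force curves.

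Third, if the mass matrix couples sway and yaw and an explicit inequality holds, then no finite factor works for that one hull (Theorem 3).

Section 2 formulates the problems, Section 3 contains the results and proofs, Section 4 evaluates two examples, and Section 5 concludes.

## 2. Problem Formulation

Let $\eta=[x,y,\psi]^\top$ be the pose and $\nu=[u,v,r]^\top$ the body velocity. Headings are compared modulo $2\pi$ unless stated otherwise. We use the model of [1] with the nonlinear damping coefficients set to zero:

$$
\dot\eta=J(\psi)\nu,\qquad M\dot\nu+C(\nu)\nu+D\nu=\tau. \tag{1}
$$

Here $J(\psi)$ is the rotation about the vertical axis and, with $\delta=m_{22}-m_{11}$,

$$
M=\begin{bmatrix}m_{11}&0&0\\0&m_{22}&m_{23}\\0&m_{23}&m_{33}\end{bmatrix},\quad
D=\begin{bmatrix}d_{11}&0&0\\0&d_{22}&d_{23}\\0&d_{32}&d_{33}\end{bmatrix},\quad
C(\nu)\nu=\begin{bmatrix}-(m_{22}v+m_{23}r)r\\ m_{11}ur\\ \delta uv+m_{23}ur\end{bmatrix}.
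$$

A *hull* is a constant pair $(M,D)$ of this form. Put $\ell=m_{23}/m_{22}$ and

$$
\bar d_{23}=d_{23}-\ell d_{22},\qquad \bar d_{32}=d_{32}-\ell d_{22},\qquad \bar d_{33}=d_{33}-\ell(d_{23}+d_{32})+\ell^2d_{22}.
$$

The following assumptions hold throughout.

**Assumption 1.** The matrix $M$ is positive definite and $\delta>0$. Also, $d_{11},d_{22},\bar d_{33}>0$ and $d_{22}d_{33}>d_{23}d_{32}$.

The conditions on $D$ hold whenever $D+D^\top$ is positive definite.

**Assumption 2.** The model is known, there is no disturbance, and $\nu(0)=0$.

The actuator constraints are

$$
-\tau_{im}<\tau_i(t)<\tau_{iM}, \tag{2}
$$

$$
|\dot\tau_i(t)|<\tau_{idM}\quad\text{almost everywhere}, \tag{3}
$$

for $i\in\{1,2,3\}$, where all nine limits are positive. An input is *admissible* if it is Lipschitz, satisfies (2) and (3), and has $\tau(0)=0$, as in [1].

A *steady turn* is a reference $\eta_d$ with constant body velocity $\nu_d$ and $r_d\ne0$. It is periodic with period $2\pi/|r_d|$. It needs the constant force $\tau^*=C(\nu_d)\nu_d+D\nu_d$, so its rate demand is zero. Its *load* is

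$$
L=\max_i\max\{\tau_i^*/\tau_{iM},\ -\tau_i^*/\tau_{im}\}.
$$

The turn is strictly feasible if $L<1$. It is *trackable* if, from every initial pose, some admissible input gives $\eta-\eta_d\to0$. It is *hidden* if there is $\varepsilon_0>0$ such that

$$
\limsup_{t\to\infty}\|\eta(t)-\eta_d(t)\|\ge\varepsilon_0
$$

for every initial pose and every admissible input. A hidden turn defeats all controllers, including those with full preview.

**Problem 1.** Given the magnitude limits (2), decide whether some positive load threshold, independent of the hull, guarantees tracking when there is no rate limit.

**Problem 2.** Given a hull, find its *reserve*

$$
\kappa^*=\inf\{\kappa\ge1:\ \text{for all limits (2), (3), every steady turn with }L<1/\kappa\text{ is trackable}\},
$$

where $\inf\emptyset=\infty$.

## 3. Main Results

### 3.1. Normal form and steady force curve

Set $\bar v=v+\ell r$ and $\bar m_{33}=m_{33}-\ell m_{23}>0$. Subtracting $\ell$ times the sway equation from the yaw equation gives

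$$
\begin{aligned}
m_{11}\dot u&=\tau_1-d_{11}u+m_{22}\bar vr,\\
m_{22}\dot{\bar v}&=\tau_2-d_{22}\bar v-(\bar d_{23}+m_{11}u)r,\\
\bar m_{33}\dot r&=\tau_3-\ell\tau_2-\bar d_{33}r-(\bar d_{32}+\delta u)\bar v .
\end{aligned}
$$

Write $(u,\bar v,r)=(\alpha_1a,\alpha_2p,\alpha_3q)$, where

$$
\alpha_1=\sqrt{\frac{d_{22}\bar d_{33}}{m_{11}\delta}},\qquad
\alpha_2=\sqrt{\frac{d_{11}\bar d_{33}}{m_{22}\delta}},\qquad
\alpha_3=\sqrt{\frac{d_{11}d_{22}}{m_{11}m_{22}}}.
$$

These scales satisfy $d_{11}\alpha_1=m_{22}\alpha_2\alpha_3$, $d_{22}\alpha_2=m_{11}\alpha_1\alpha_3$ and $\bar d_{33}\alpha_3=\delta\alpha_1\alpha_2$. Hence $\xi=(a,p,q)$ obeys

$$
\dot\xi=\Lambda\,(f-F(\xi)),\qquad
F(\xi)=\begin{bmatrix}a-pq\\ p+(a-\gamma_2)q\\ q+(a-\gamma_3)p\end{bmatrix}, \tag{4}
$$

with $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)=\operatorname{diag}(d_{11}/m_{11},\,d_{22}/m_{22},\,\bar d_{33}/\bar m_{33})$ and

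$$
f=\Big(\frac{\tau_1}{d_{11}\alpha_1},\ \frac{\tau_2}{d_{22}\alpha_2},\ \frac{\tau_3-\ell\tau_2}{\bar d_{33}\alpha_3}\Big),\qquad
\gamma_2=-\frac{\bar d_{23}}{m_{11}\alpha_1},\qquad
\gamma_3=-\frac{\bar d_{32}}{\delta\alpha_1}.
$$

Since $d_{22}\bar d_{33}-\bar d_{23}\bar d_{32}=d_{22}d_{33}-d_{23}d_{32}>0$, we have $\gamma_2\gamma_3<1$.

The equilibria under a pure yaw moment form the curve

$$
Y(q)=\Big(\frac{\gamma_2q^2}{1+q^2},\ \frac{\gamma_2q}{1+q^2},\ q\Big),\qquad
F(Y(q))=\big(0,\,0,\,\phi_{-\gamma_2\gamma_3,\;\gamma_2^2}(q)\big), \tag{5}
$$

where

$$
\phi_{n,H}(s)=s\Big[1+\frac{n}{1+s^2}+\frac{Hs^2}{(1+s^2)^2}\Big]. \tag{6}
$$

For large $H$ this function rises, falls and rises again. A fast turn can therefore need much less torque than a slow one, even though the damping is linear.

### 3.2. Hidden turns under asymmetric magnitude constraints

The first theorem answers Problem 1 in the negative.

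**Theorem 1.** *Fix any magnitude limits (2) and any $N>16$. There is a hull with diagonal $M$ and symmetric positive definite $D$, and a steady turn with $L<16/N$, such that every measurable input satisfying (2) gives*

$$
|r(t)|<|r_d|/N\qquad\text{for all }t\ge0.
$$

*In particular, the turn is hidden, and the unwrapped heading error grows linearly.*

**Proof.** Let $\bar\tau_3=\max\{\tau_{3m},\tau_{3M}\}$. In SI units, take

$$
m_{11}=d_{11}=m,\qquad m_{22}=d_{22}=(1+2N^2)m,\qquad m_{23}=0,
$$

$$
d_{33}=8\bar\tau_3/N^2,\qquad m_{33}=50N^2d_{33},\qquad d_{23}=d_{32}=-\sqrt{d_{22}d_{33}/2}.
$$

Then $D$ is positive definite, and

$$
\gamma_2=N,\quad \gamma_3=\frac1{2N},\quad \alpha_3=1,\quad \Lambda=\operatorname{diag}\Big(1,1,\frac1{50N^2}\Big),\quad |f_3|\le\frac{N^2}{8}.
$$

Also, $d_{11}\alpha_1=d_{22}\alpha_2\ge\sqrt{md_{33}}$. Choose $m$ so large that (2) implies $|f_1+\mathrm if_2|\le N/50$.

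Take the turn $Y(\pm N)$, with the sign that uses the larger yaw limit. It has $|r_d|=N$. Since $\phi_{-1/2,N^2}(N)<2N$, its load is below $16/N$.

Put $\zeta=a+\mathrm ip$, $Z(q)=\mathrm iNq/(1+\mathrm iq)$ and $e=\zeta-Z(q)$. By (4),

$$
\dot e=-(1+\mathrm iq)e+f_1+\mathrm if_2-Z'(q)\dot q,\qquad e(0)=0,\qquad |Z'|\le N. \tag{7}
$$

Suppose there is a first time $t_1$ at which $|q|=1$ or $|e|=N/20$. On $[0,t_1]$ we have $|\zeta|\le N/\sqrt2+N/20<0.76N$, so

$$
|F_3|\le1+0.29N^2+0.38\le N^2/2,\qquad |\dot q|\le1/50 .
$$

Equation (7) then gives $|e|\le N/25$ on this interval. Thus $|q(t_1)|=1$.

If $q(t_1)=1$, then $Z=N(1+\mathrm i)/2$, so $a,p\ge0.45N$ and

$$
F_3\ge1+0.2N^2-0.38>N^2/8 .
$$

By continuity, $\dot q<0$ almost everywhere just before $t_1$, which is a contradiction. The case $q(t_1)=-1$ is symmetric. Hence $|r|=|q|<1$ at all times. ∎

**Remark 1.** The reference can be made bounded even when $\psi_d$ is treated as a real number. Follow the turn until a time $t_0$, then bring its torque smoothly to zero and let the reference vessel coast. Since $D$ is positive definite, the resulting $\eta_d$ is bounded, and its load is still below $16/N$. From zero initial pose error, the unwrapped error at $t_0$ is at least $(N-1)t_0$, while the initial data do not depend on $t_0$.

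The global estimates in the proofs of Theorems 2 and 4 of [1] therefore cannot hold together with (2). The gap is that Theorems 1 and 3 of [1] assume a bounded input to the saturation model, and this is not verified in closed loop.

### 3.3. Tracking with sufficient reserve

We now turn to Problem 2. The *drop* of a positive function $g$ on an interval is $\sup_{s\le s'}g(s)/g(s')$. The drop does not increase when $g$ is multiplied by a positive nondecreasing function, or when a nonnegative nondecreasing function is added to $g$.

For $n\ge-1$ and $H\ge0$, the function $\phi_{n,H}$ is positive on $(0,\infty)$. Let $\rho(n,H)$ be its drop there, and define

$$
Q(w)=w^3+(3-n-H)w^2+3(1+H)w+1+n. \tag{8}
$$

**Lemma 1.** *(a) If $Q\ge0$ on $(0,\infty)$, then $\rho(n,H)=1$. Otherwise $Q$ has exactly two positive roots $s_1^2<s_2^2$, with $s_1,s_2>0$, and*

$$
\rho(n,H)=\phi_{n,H}(s_1)/\phi_{n,H}(s_2)>1. \tag{9}
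$$

*(b) If $0\le H'\le H$ and $0<\mu\le1$, then $\rho(\mu n,\mu^2H')\le\rho(n,H)$.*

**Proof.** Differentiation gives $\phi_{n,H}'(s)=Q(s^2)/(1+s^2)^3$. Since $Q(-1)=-4H\le0\le Q(0)$, the cubic has a root $-w_0\in[-1,0]$. It is positive for small and for large $w>0$. This proves (a). In the second case of (a), we also have $w_0s_1^2s_2^2=1+n$, so $s_1^2s_2^2\ge1+n$.

For (b), we first show that $\rho$ is nondecreasing in $H$. Only the case $\rho>1$ needs proof. With $h(s)=s^3/(1+s^2)^2$,

$$
\phi_{n,H}(s)/h(s)=s^2+2+n+H+(1+n)/s^2 .
$$

Since $s_1^2s_2^2\ge1+n$, this quotient is no larger at $s_1$ than at $s_2$. Increasing $H$ adds a positive multiple of $h$ to $\phi_{n,H}$, so it cannot decrease the ratio of the values at these two fixed points.

Finally, $\phi_{\mu n,\mu^2H'}(s)=(1-\mu)s+\mu\,\phi_{n,\mu H'}(s)$. Its drop is therefore at most $\rho(n,\mu H')\le\rho(n,H)$. ∎

For a given hull, set

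$$
n=-\gamma_2\gamma_3>-1,\qquad H=\max\{\gamma_2^2,\gamma_3^2\},\qquad \rho=\rho(n,H). \tag{10}
$$

Let $B(f)$ be the closed coordinate box with opposite vertices $0$ and $f$. The next lemma is the main step. It joins any equilibrium to rest without reversing any component of $F$ or enlarging it by more than $\rho$.

**Lemma 2.** *Every $\xi^*\in\mathbb R^3$ can be joined to $0$ by a continuous path on which $F(\xi)\in\rho\,B(F(\xi^*))$.*

**Proof.** Call a path *free* if $F$ stays in the box $B$ of its initial value. Concatenations of free paths are free. Since $F(a,0,0)=(a,0,0)$, every point of the surge axis has a free path to $0$.

The statement is invariant under three symmetries:

- $(p,q)\mapsto(-p,-q)$;
- $(a,p,\gamma_2,\gamma_3)\mapsto(-a,-p,-\gamma_2,-\gamma_3)$;
- the exchange of $(p,\gamma_2)$ with $(q,\gamma_3)$.

Each preserves $\rho$ and only permutes the components of $F$ or changes their signs.

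*Step 1.* We may assume $a\ge0$. Move along $(a,sp,sq)$ with $s$ decreasing from $1$. Then $F_2$ and $F_3$ are multiplied by $s$, and $F_1=a-s^2pq$. If $pq\le0$, this path is free all the way to the surge axis, and we are done.

Otherwise we may assume $p,q>0$. If $a<pq$, the same path is free until $F_1=0$, and it ends at the origin if $a=0$. It thus remains to treat points with

$$
p,q>0,\qquad c:=a-pq\ge0. \tag{11}
$$

*Step 2.* Suppose $F_2,F_3>0$. Move along $(c+s^2pq,\,sp,\,sq)$ with $s$ decreasing from $1$. Here $F_1=c$, and $F_2/s$ and $F_3/s$ are increasing functions of $s$. The path is therefore free until $F_2$ or $F_3$ first vanishes. If that happens at $s=0$, we are on the surge axis. By the exchange symmetry, it remains to treat a point $(a_*,p_*,q_*)$ satisfying (11) and $F_2\le0$.

*Step 3.* Put $P=a_*+p_*/q_*$. Since $F_2=(P-\gamma_2)q_*\le0$, we have $0<a_*<P\le\gamma_2$. Let $a$ decrease from $a_*$ to $c$, and set

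$$
q=\sqrt{\frac{a-c}{P-a}},\qquad p=(P-a)q .
$$

This path starts at $(a_*,p_*,q_*)$ and ends at $(c,0,0)$. Along it $F_1=c$, while $F_2=(P-\gamma_2)q$ moves monotonically to zero. For $a>c$, put $s=\sqrt{a/(P-a)}$ and $\mu=P/\gamma_2\in(0,1]$. Then

$$
F_3=q\,[1+(a-\gamma_3)(P-a)]=\sqrt{1-c/a}\;\,\phi_{\mu n,\,\mu^2\gamma_2^2}(s).
$$

Both $s$ and $\sqrt{1-c/a}$ are nondecreasing in $a$. By Lemma 1(b), $F_3$ stays between $0$ and $\rho$ times its value at $a_*$. The surge axis completes the path. ∎

The next lemma turns such a path into an input. It uses quasi-static steering along equilibria, as in Coron and Trélat [7].

**Lemma 3.** *Suppose the velocity $\nu_d$ of a steady turn is joined to $0$ by a continuous path on which $C(\nu)\nu+D\nu$ satisfies (2). Then, for any rate limits and any initial pose, some admissible input gives $\eta=\eta_d$ after a finite time.*

**Proof.** The condition on the path is open. We may therefore replace it by a smooth path $\Gamma:[0,1]\to\mathbb R^3$ from $0$ to $\nu_d$ that is constant near its ends. The ramp $\nu(t)=\Gamma(t/T)$ needs the input

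$$
\tau=C(\Gamma)\Gamma+D\Gamma+M\Gamma'/T .
$$

Its rate is $O(1/T)$, so by compactness it is admissible for large $T$.

The kinematics are invariant under rigid motions of the plane. Hence there is a pose from which this ramp ends at $\eta_d(0)$. First move to that pose along a smooth rest-to-rest trajectory. The required force and rate tend to zero as this motion is slowed down. Then wait, and start the ramp so that it ends at a multiple of $2\pi/|r_d|$. Apply $\tau^*$ afterwards. ∎

### 3.4. Exact reserve under magnitude and rate constraints

For the matching lower bound, we must exclude all admissible inputs, including those that do not aim to follow equilibria. Define

$$
\Delta(a)=1-(a-\gamma_2)(a-\gamma_3).
$$

The following stability test is a case of Cain's criterion [8].

**Lemma 4.** *At a point with $a=pq$, the Jacobian $F'$ satisfies*

$$
\det F'=\Delta+p^2+q^2+a\Delta'. \tag{12}
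$$

*If also $\Delta>0$, $\det F'>0$ and $a\Delta'<4+2|p|\sqrt\Delta$, then $-\Lambda F'$ is Hurwitz for every positive diagonal $\Lambda$.*

**Proof.** We have

$$
F'=\begin{bmatrix}1&-q&-p\\ q&1&a-\gamma_2\\ p&a-\gamma_3&1\end{bmatrix},
$$

which gives (12). The principal minors of order two are $\Delta$, $1+p^2$ and $1+q^2$. Thus all coefficients of the characteristic polynomial of $-\Lambda F'$ are positive. The remaining Routh–Hurwitz condition is

$$
(\lambda_1+\lambda_2+\lambda_3)\Big(\frac{\Delta}{\lambda_1}+\frac{1+p^2}{\lambda_2}+\frac{1+q^2}{\lambda_3}\Big)>\det F'.
$$

By the Cauchy–Schwarz inequality, the left side is at least

$$
\big(\sqrt\Delta+\sqrt{1+p^2}+\sqrt{1+q^2}\big)^2\ge\Delta+p^2+q^2+4+2|p|\sqrt\Delta>\det F'. \qquad ∎
$$

The next proof uses the standard Lyapunov argument for slowly varying systems [9, Section 9.6].

**Lemma 5.** *Let $f^{(j)}$ be the normalized force produced by a unit input on actuator $j$ alone. Suppose $X:[-T,T]\to\mathbb R^3$ is continuously differentiable, $X(0)=0$, $F(X(\theta))=\theta f^{(j)}$, and $-\Lambda F'(X(\theta))$ is Hurwitz for all $\theta$. Consider a steady turn whose normalized velocity $\xi_d$ is not on this curve.*

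*Then there is $\varepsilon>0$ such that the turn is hidden whenever $\tau_{jm}=\tau_{jM}=T$, $\tau_{jdM}\le\varepsilon$, and the other four magnitude limits are at most $\varepsilon$.*

**Proof.** Let $A(\theta)=-\Lambda F'(X(\theta))$, and let $S(\theta)$ solve $A^\top S+SA=-I$. Then $S$ is continuously differentiable, and $k_1I\preceq S\preceq k_2I$ for some $k_1,k_2>0$.

For an admissible input, put $\tilde\xi=\xi-X(\tau_j)$ and $V=\tilde\xi^\top S(\tau_j)\tilde\xi$. Since $F$ is quadratic,

$$
\dot{\tilde\xi}=A(\tau_j)\tilde\xi+O(\|\tilde\xi\|^2+\varepsilon).
$$

Hence, almost everywhere,

$$
\dot V\le-\|\tilde\xi\|^2+K\big(\|\tilde\xi\|^3+\varepsilon\|\tilde\xi\|^2+\varepsilon\|\tilde\xi\|\big),
$$

where $K$ depends on neither the input nor $\varepsilon$.

Choose $R>0$ with $KR\le1/4$ and with $2R$ less than the distance from $\xi_d$ to the curve. For small $\varepsilon$, we have $\dot V<0$ whenever $k_1R^2/2\le V\le k_1R^2$. Since $V(0)=0$, it follows that $\|\tilde\xi\|\le R$ at all times.

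Let $z=\eta-\eta_d$. The velocity and input are now uniformly bounded. Thus there are $k_3,k_4>0$, independent of the input and initial pose, with $\|\nu-\nu_d\|\ge k_3$ and $\|\ddot z\|\le k_4$.

Suppose $\|z\|\le\varepsilon_0<\pi$ for all large $t$. Taylor's formula gives $\|\dot z\|\le2\varepsilon_0/h+k_4h/2$ for every $h>0$, and so $\|\dot z\|\le2\sqrt{k_4\varepsilon_0}$. Therefore

$$
k_3\le\|\nu-\nu_d\|\le2\sqrt{k_4\varepsilon_0}+\varepsilon_0\|\nu_d\|.
$$

This fails for a sufficiently small fixed $\varepsilon_0$. ∎

**Theorem 2.** *Let $m_{23}=0$ and $\beta=(m_{22}-m_{11})/m_{11}$. Then*

$$
\kappa^*=\rho(n,H),\qquad n=-\frac{d_{23}d_{32}}{d_{22}d_{33}},\qquad H=\frac{\max\{\beta d_{23}^2,\ d_{32}^2/\beta\}}{d_{22}d_{33}}, \tag{13}
$$

*where $\rho$ is given by Lemma 1(a). More precisely:*

1. *For all magnitude and rate limits, every steady turn with $L<1/\rho$ can be tracked exactly after a finite time, from every initial pose.*
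2. *If $1\le\kappa<\rho$, there are symmetric limits and a hidden steady turn with $L<1/\kappa$.*

**Proof.** The values of $n$ and $H$ in (13) are those in (10). Since $\ell=0$, each $f_i$ is a positive multiple of $\tau_i$. If $L<1/\rho$, the box $\rho B(F(\xi_d))$ therefore lies strictly inside the normalized limits. Lemmas 2 and 3 prove part 1.

For part 2, we have $\rho>1$. Write $\phi=\phi_{n,H}$ and take $s_1,s_2$ from Lemma 1.

*Case 1: $|\gamma_2|\ge|\gamma_3|$.* On the curve $Y(q)$ in (5), we have $a=pq$ and $a(\gamma_2-a)=p^2$. Since $n>-1$,

$$
\Delta=1+\frac n{1+q^2}+p^2>p^2,\qquad a\Delta'=p^2-\frac{nq^2}{1+q^2}-a^2<p^2+1 .
$$

Thus $a\Delta'<4+2|p|\sqrt\Delta$. Substitution in (12) gives $\det F'=(1+q^2)\phi'(q)$, which is positive for $|q|<s_1$. By Lemma 4, $-\Lambda F'$ is Hurwitz on this part of the curve.

Choose a symmetric yaw limit whose normalized value lies strictly between $\kappa\phi(s_2)$ and $\phi(s_1)$. This is possible by (9). Inverting the odd function $\phi$ on $(-s_1,s_1)$ gives a curve $X$ as in Lemma 5, with $j=3$.

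The turn $Y(s_2)$ is not on $X$. It needs no surge or sway force, so its load is below $1/\kappa$ however small the other limits are. By Lemma 5, it is hidden for suitable limits.

*Case 2: $|\gamma_3|>|\gamma_2|$.* Exchange $(p,\gamma_2)$ with $(q,\gamma_3)$ and use the sway actuator. The hidden equilibrium has $q=\gamma_3s_2/(1+s_2^2)\ne0$, so it is again a turn. ∎

For diagonal $M$ and $D$, we have $n=H=0$, so every strictly feasible turn is trackable. For symmetric damping, there is a sharp window of mass ratios.

**Corollary 1.** *Fix a diagonal $M$ with $m_{22}>m_{11}$. Then $\kappa^*=1$ for every symmetric positive definite $D$ of the form in Section 2 if and only if*

$$
\frac72-\sqrt6\ \le\ \frac{m_{22}}{m_{11}}\ \le\ 11+4\sqrt6 .
$$

**Proof.** Put $g=d_{23}^2/(d_{22}d_{33})$, which ranges over $[0,1)$, and $\bar\beta=\max\{\beta,1/\beta\}$. Then

$$
\phi_{n,H}(s)=(1-g)s+g\,\phi_{-1,\bar\beta}(s).
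$$

These functions are all nondecreasing exactly when $\phi_{-1,\bar\beta}$ is. By (8), this means that

$$
w^2+(4-\bar\beta)w+3(1+\bar\beta)\ge0\qquad\text{for all }w>0 .
$$

That is equivalent to $\bar\beta\le10+4\sqrt6$. Since $1/(10+4\sqrt6)=5/2-\sqrt6$, the claim follows. ∎

### 3.5. Hulls with inertial sway–yaw coupling

When $m_{23}\ne0$, the sway actuator acts along a direction that is not a coordinate axis of the normal form. Lemma 2 then no longer keeps the forces inside the actuator box. Define

$$
W(u)=d_{22}(d_{33}+m_{23}u)-(d_{23}+m_{11}u)(d_{32}+\delta u).
$$

**Theorem 3.** *Let $m_{23}\ne0$, and suppose that*

$$
|uW'(u)|<\min\{W(u),\ 4d_{22}\bar d_{33}\} \tag{14}
$$

*on the closed interval between $0$ and $-d_{32}/\delta$. This holds, in particular, if $d_{32}=0$. Then there is one steady turn with the following property: for every $\kappa\ge1$, there are symmetric limits under which it has $L<1/\kappa$ and is hidden. Hence $\kappa^*=\infty$.*

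**Proof.** A pure sway force acts along $(0,1,\sigma)$, where $\sigma=-\ell d_{22}/(\delta\alpha_1)\ne0$. Put

$$
a_0=\gamma_3+\sigma=-\frac{d_{32}}{\delta\alpha_1},\qquad k(a)=1+\sigma(\gamma_2-a).
$$

The equilibria under such a force solve $F_1=0$ and $F_3=\sigma F_2$, that is,

$$
a=pq,\qquad k(a)\,q=(a_0-a)\,p. \tag{15}
$$

Let $\mathcal I$ be the closed interval between $0$ and $a_0$. Expansion gives $W(\alpha_1a)=d_{22}\bar d_{33}\Delta(a)$. Thus (14) says that $|a\Delta'|<\min\{\Delta,4\}$ on $\mathcal I$. By Lemma 4, $-\Lambda F'$ is Hurwitz at every solution of (15) with $a\in\mathcal I$.

*Step 1: the branch through rest.* We have $k(a_0)=\Delta(a_0)>0$. At the only zero $a_1=\gamma_2+1/\sigma$ of $k$, we have $\Delta(a_1)=-k(a_0)/\sigma^2<0$. Hence $a_1\notin\mathcal I$, and $k>0$ on $\mathcal I$.

For each $p$, the equation

$$
a\,k(a)-(a_0-a)p^2=0
$$

has exactly one root $a(p)\in\mathcal I$. This is immediate if $pa_0=0$. Otherwise the left side is a quadratic with opposite signs at the ends of $\mathcal I$. Uniqueness and compactness make $a(p)$ continuous.

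Setting $q=(a_0-a)p/k(a)$ gives a continuous injective curve of solutions of (15) through the origin. Since $q=a/p$ for $p\ne0$, we have $F_2=p+O(1)$ on this curve. Since $F'$ is invertible there, $F_2$ is locally injective in $p$. It is therefore strictly increasing and maps onto $\mathbb R$.

By the inverse function theorem, the curve is smoothly parametrized by $\tau_2\in\mathbb R$. It satisfies the hypotheses on $X$ in Lemma 5, with $j=2$, for every $T$.

*Step 2: a turn off that branch.* Take $a\notin\mathcal I$ with $\sigma a>0$ and $|a|$ large. Since $k(a)/(a_0-a)\to\sigma$ as $|a|\to\infty$, the formulas

$$
q^2=a(a_0-a)/k(a)>0,\qquad p=a/q
$$

define a solution of (15). This is a steady turn that needs only a sway force $\tau_2^*$ and does not lie on the curve of Step 1. Choose $T>\kappa|\tau_2^*|$ and apply Lemma 5. ∎

## 4. Numerical Examples

The following values come from evaluating the formulas above. No simulation is involved.

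### 4.1. A hull with nearly equal surge and sway masses

The window in Corollary 1 is approximately $[1.0505,\ 20.798]$, so nearly equal masses fall outside it. Take $m_{23}=0$, $m_{22}/m_{11}=1.002$, and symmetric damping with $d_{23}^2=d_{22}d_{33}/2$.

Then $n=-1/2$ and $H=250$. The positive roots of (8) are about $3.09$ and $243.4$, and

$$
\kappa^*\approx82.72/31.46\approx2.63 .
$$

Every turn with load at most $37\%$ is trackable under all limits. For suitable limits, a turn with load below $39\%$ is hidden.

### 4.2. The linear part of CyberShip II

Table 1 of [1] gives

$$
(m_{11},m_{22},m_{23},m_{33})=(25.8,\ 33.8,\ 1.0948,\ 1.76),
$$

$$
(d_{11},d_{22},d_{23},d_{32},d_{33})=(0.72253,\ 2,\ 7.25,\ -0.0313,\ 1.9).
$$

Assumption 1 holds, with $\bar d_{33}\approx1.668$, and

$$
W(u)=4.026925-55.00286\,u-206.4\,u^2 .
$$

On $[0,\,0.0039125]$, we have $W>3.8$ and $|uW'|<0.23$, while $4d_{22}\bar d_{33}>13$. Theorem 3 therefore gives $\kappa^*=\infty$.

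One turn to which its proof applies is $\nu_d\approx[-3,\ 0.092,\ -1.595]^\top$, with $\tau^*\approx[0,\ 112,\ 0]^\top$. Nonlinear damping is substantial at this speed, so this conclusion concerns the linear model and is not a prediction for the physical ship.

If $m_{23}$ is replaced by zero, then $n\approx0.060$ and $H\approx4.29$. The cubic (8) is positive on $(0,\infty)$, and $\kappa^*=1$. Neglecting the inertial coupling thus changes the reserve from infinity to one.

## 5. Conclusions

For a linearly damped, fully actuated USV starting from rest, feasibility of a steady turn does not imply trackability, and no hull-independent margin restores the implication. Under Assumption 1, the worst-case reserve of a hull with diagonal mass matrix is given exactly by (13). With inertial coupling and condition (14), it is infinite.

Linearly damped hulls belong to the model class of [1], so these examples restrict any global tracking theorem for that class. The sufficiency result covers steady turns only and constructs a planned input, whose robustness is not studied here. The lower bounds in Theorems 2 and 3 use one slow actuator and two weak ones. The exact reserve remains open for fixed limits, time-varying references, nonlinear damping, and coupled hulls that violate (14).
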